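\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\opn}[1]{\lVert #1\rVert_{\infty\to1}}
\newcommand{\sdp}[1]{\lVert #1\rVert_{\mathrm{sdp}}}
\newcommand{\iprod}[1]{\langle #1\rangle}

\title{On Robustly Learning Quadratic Classifiers by Moving the Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

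\begin{document}
\maketitle

\begin{abstract}
Awasthi, Dutta and Vijayaraghavan (2019) showed that degree-$2$ polynomial threshold functions on $\R^n$ can be learned in polynomial time, robustly to $\ell_\infty$ perturbations, if one gives up a factor $O(\sqrt{\log n})$ in the perturbation radius. We give a short proof of this theorem with the factor $5$. The learner is deterministic and never looks for an adversarial example. The proof rests on one observation: after its constant term is shifted, a robust quadratic classifier has a margin that bounds its linear and quadratic variation separately.

We also (a) give short proofs of their attack algorithm and their general reduction from learning to attacks, (b) show that their claimed polylogarithmic lower bound on the loss is incorrect, and (c) prove a constant lower bound in its place.
\end{abstract}

\section{Introduction}
\label{sec:intro}

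An accurate classifier may be fooled by very small changes to its input~\cite{szegedy}. A standard response is to ask for a classifier that is correct on a whole $\ell_\infty$ ball around most test points~\cite{madry}. Awasthi, Dutta and Vijayaraghavan~\cite{ADV} studied what this requirement costs a polynomial time learner. Suppose that some polynomial threshold function (PTF) is correct on the ball of radius $\delta$ around every example. The learner must output a PTF of the same degree that is correct on the ball of radius $\delta/\gamma$ around most examples.

The main theorem of~\cite{ADV} is that degree-$2$ PTFs can be learned in this sense with $\gamma=O(\sqrt{\log n})$. It is their Corollary~5.5, obtained from their Theorems~4.3 and~5.2; we use the numbering of the arXiv version. The proof first builds an attack, by Gaussian rounding of a semidefinite program (SDP) and hypercontractivity. It then turns the attack into a randomized approximate separation oracle, and finally appeals to adversarial VC dimension. The factor $\sqrt{\log n}$ comes from the attack. \emph{Does a robust learner need to find adversarial examples at all? If not, must its loss grow with the dimension?} The answer to both questions is no.

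\medskip
\noindent\textbf{Our Contributions}

\smallskip
\noindent\textbf{A Short Proof of Robust Learnability.}
We prove the main theorem with $\gamma=5$ (Theorem~\ref{thm:main}). A perturbation $z$ changes a quadratic polynomial by a linear term plus $z^TAz$. Negative examples are threatened by the maximum of $z^TAz$ over the cube, and positive examples by its minimum. Each of these is hard to approximate. However, the learner chooses the threshold. By moving it, the learner can make both kinds of examples face the same quantity, half the \emph{difference} between the maximum and the minimum. An SDP estimates this difference within a constant factor.

So it suffices to maximize one explicit concave function. The attack, the rounding algorithm, hypercontractivity, the approximate separation oracle and adversarial VC dimension all drop out. We cite only textbook facts on convex optimization and VC theory. The weak form of Grothendieck's inequality that we need is proved in a few lines.

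\smallskip
\noindent\textbf{Attacks and the General Reduction.}
The two intermediate theorems of~\cite{ADV} are no longer needed for the main theorem, but they have their own interest. We reprove both briefly, using known techniques (Theorems~\ref{thm:attack} and~\ref{thm:reduction}).

\smallskip
\noindent\textbf{Computational Hardness.}
Theorems~6.1 and~6.3 of~\cite{ADV} assert that a loss of $\log^c n$ is unavoidable, for some $c>0$. This part of their paper cannot be reproved, because our algorithm solves the problem claimed to be hard. We locate the error, and prove that the problem is hard for every constant $\gamma<\sqrt{\pi/2}$ (Theorem~\ref{thm:hard}).

\smallskip
\noindent\textbf{Paper Outline.}
Section~\ref{sec:related} covers earlier work and Section~\ref{sec:model} fixes the model. The whole proof of the main theorem is in Section~\ref{sec:main}. Section~\ref{sec:attack} treats attacks and the general reduction, Section~\ref{sec:hard} treats hardness, and Section~\ref{sec:future} lists open questions.

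\section{Related Work}
\label{sec:related}

The model, and the view of robust learning as a convex problem in the coefficients, are taken from~\cite{ADV}. The closest later work is by Montasser, Goel, Diakonikolas and Srebro~\cite{MGDS}, who learn halfspaces against general perturbation sets by running the ellipsoid method with an exact attack. We know of no earlier improvement on the factor $O(\sqrt{\log n})$ for degree $2$.

The maximum of a quadratic form over the cube can be approximated within $O(\log n)$~\cite{NRT,CW}, and approximating it within $\log^c n$ is quasi-NP-hard~\cite{ABHKS}. In contrast, Nesterov~\cite{nesterov} showed that the SDP has constant accuracy relative to the \emph{range} of the form. Alon and Naor~\cite{AN} used Grothendieck's inequality to approximate bilinear forms within a constant. Our contribution is Lemma~\ref{lem:center}, which shows that the learner only needs this easier quantity. The truncation proof of Lemma~\ref{lem:groth} is classical; see~\cite{blei}, \cite[Chapter~1]{DJT} and~\cite{AN}. Relaxations of Grothendieck type were applied to robust representations in~\cite{ACCV}.

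Another line of work trains a classifier against a tractable certificate of robustness~\cite{WK,RSL}, and proves generalization for the certificate~\cite{YRB}. Our learner follows this pattern, with the added guarantee that the certificate can be met whenever a robust classifier exists. Recently, Lange, Marcussen and Vasilyan~\cite{LMV} combined certified bounds on the local range of a polynomial with a random threshold. Their setting is agnostic learning under the Gaussian distribution with $\ell_2$ perturbations.

In Section~\ref{sec:attack}, the idea of diagonalizing before drawing random signs is due to Nemirovski, Roos and Terlaky~\cite{NRT}. Testing each hypothesis on fresh examples goes back to Angluin~\cite{angluin}, and was used with exact attack oracles in~\cite{MHS}.

\section{Model and Preliminaries}
\label{sec:model}

A degree-$d$ PTF is a function $\sgn(g)$, where $g$ is a polynomial of degree at most $d$ on $\R^n$, $n\ge2$, and $\sgn(0)=+1$.

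\begin{definition}[Robust error]
A classifier $f$ is \emph{$\delta$-robust} at $(x,y)\in\R^n\times\{\pm1\}$ if $f(x+z)=y$ whenever $\norm{z}_\infty\le\delta$. We write $\err_{\delta,\mathcal D}(f)$ for the probability that this fails when $(x,y)\sim\mathcal D$.
\end{definition}

\begin{definition}[$\gamma$-approximately robust learning~\cite{ADV}]
\label{def:learn}
A class $\mathcal F$ of PTFs of fixed degree is \emph{$\gamma$-approximately robustly learnable} if there is a polynomial time algorithm with the following guarantee. Let $\eps,\delta,\eta>0$, and suppose that $\err_{\delta,\mathcal D}(f^*)=0$ for some $f^*\in\mathcal F$. From $\poly(n,1/\eps,1/\eta)$ samples of $\mathcal D$, the algorithm finds, with probability at least $1-\eta$, an $f\in\mathcal F$ with $\err_{\delta/\gamma,\mathcal D}(f)\le\eps$.
\end{definition}

\paragraph{A Note on Conventions.}
As in linear programming, inputs are rational and the running time may depend polynomially on their bit length. We call $g$ \emph{strictly} $\delta$-robust at $(x,y)$ if $y\,g(x+z)>0$ whenever $\norm z_\infty\le\delta$. If $\sgn(g)$ is $\delta$-robust on a finite sample, then by compactness $g$ becomes strictly $\delta$-robust on it when a small positive constant is added.

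\medskip
Let $Q=[-1,1]^n$. A quadratic $g(x)=x^TAx+b^Tx+c$, with $A$ symmetric, has $D=\binom{n+2}{2}$ coefficients and satisfies
\begin{equation}
\label{eq:taylor}
g(x+z)=g(x)+\nabla g(x)^Tz+z^TAz .
\end{equation}
We use two norms on matrices:
\[
\opn A=\max_{u,v\in Q}u^TAv,
\qquad
\sdp A=\max\sum_{j,k}A_{jk}\iprod{u_j,v_k}.
\]
The second maximum is over vectors $u_j,v_k$ of length at most $1$ in any real Hilbert space, and dimension $2n$ suffices. Clearly $\opn A\le\sdp A$. The second norm is the value of an SDP in the Gram matrix of the vectors. It can be computed within $\tau$ in time polynomial in the input length and $\log(1/\tau)$.

We rely on two standard facts.

\begin{fact}[Convex optimization {\cite[Section~4.3]{GLS}}]
\label{fact:convex}
Suppose that a concave function $F:\R^k\to\R$ can be evaluated within any $\tau>0$ in time polynomial in the input length and $\log(1/\tau)$. Then a rational point $g$ with $F(g)\ge\max_{[-1,1]^k}F-\tau$ can be found deterministically in time polynomial in the same quantities.
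\end{fact}

\begin{fact}[VC theory; see~\cite{BEHW}]
\label{fact:vc}
(a) Given $N$ linear forms on $\R^k$, the set of forms that are positive at a point takes at most $(N+1)^k$ values as the point varies.

(b) Suppose that a semialgebraic family of sets cuts out at most $\Pi(m)$ subsets of any $m$ points, for every $m$. Draw $m\ge8/\eps$ independent samples from a distribution. Except with probability $2\,\Pi(2m)\,2^{-\eps m/2}$, every set in the family that contains no sample has measure at most $\eps$.
\end{fact}

\section{Robust Learning without Adversarial Examples}
\label{sec:main}

\begin{theorem}
\label{thm:main}
Degree-$2$ PTFs are $5$-approximately robustly learnable, by a deterministic algorithm that uses $m=O\big((n^2\log(n/\eps)+\log(1/\eta))/\eps\big)$ samples.
\end{theorem}

Rescale so that $\delta=1$. For $g(x)=x^TAx+b^Tx+c$, define the \emph{certified margin}
\[
\Phi_g(x,y)=y\,g(x)-\tfrac15\norm{\nabla g(x)}_1-\tfrac1{25}\sdp A .
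\]
By~\eqref{eq:taylor},
\begin{equation}
\label{eq:sound}
y\,g(x+z)\ge\Phi_g(x,y)\qquad\text{whenever }\norm z_\infty\le\tfrac15 .
\end{equation}
The certified margin is concave in the coefficients of $g$, and the learner in Figure~\ref{fig:alg} maximizes it.

\begin{figure}[H]
\centering
\fbox{\parbox{0.95\textwidth}{
\begin{enumerate}
\item Draw examples $(x_1,y_1),\dots,(x_m,y_m)$.
\item Maximize $F(g)=\min_i\Phi_g(x_i,y_i)$ over quadratics $g$ with coefficients in $[-1,1]$.
\item Output $\sgn(g)$ if $F(g)>0$. Otherwise report failure.
\end{enumerate}}}
\caption{The learner for degree-$2$ PTFs, with $\delta=1$.}
\label{fig:alg}
\end{figure}

The target polynomial may itself have a negative certified margin. The key lemma repairs this by changing only its constant term.

\begin{lemma}[Moving the threshold]
\label{lem:center}
For every quadratic $g(x)=x^TAx+b^Tx+c$ there is a constant $t$ such that $h=g+t$ satisfies
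\[
\norm{\nabla h(x)}_1<2y\,h(x)\qquad\text{and}\qquad\opn A<2y\,h(x)
\]
at every $(x,y)$ where $g$ is strictly $1$-robust.
\end{lemma}

\begin{lemma}[Grothendieck's inequality, with a weak constant]
\label{lem:groth}
$\sdp A\le6\opn A$ for every real matrix $A$.
\end{lemma}

The two lemmas are proved right after the theorem.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{The optimum is positive.} Almost surely, some quadratic is strictly $1$-robust on the sample. Let $h$ be its shift from Lemma~\ref{lem:center}. By the two lemmas, for every $i$,
\begin{equation}
\label{eq:complete}
\Phi_h(x_i,y_i)\ \ge\ y_ih(x_i)-\tfrac15\norm{\nabla h(x_i)}_1-\tfrac6{25}\opn A
\ >\ \big(1-\tfrac25-\tfrac{12}{25}\big)\,y_ih(x_i)\ >\ 0 .
\end{equation}
A positive multiple of $h$ has coefficients in $[-1,1]$, so the maximum of $F$ is positive.

\emph{Running time.} The second expression in~\eqref{eq:complete}, minimized over $i$, is a minimum of finitely many linear forms in the coefficients, each of polynomial bit length. Its maximum over $[-1,1]^D$ is thus the value of a linear program in $D+1$ variables. This value is positive, so by Cramer's rule it is at least an explicit $\tau=2^{-\poly}$. Hence $\max F\ge\tau$, and Fact~\ref{fact:convex} finds $g$ with $F(g)\ge\tau/2$. In Step~3 we evaluate $F(g)$ within $\tau/8$, and accept if the result exceeds $\tau/4$.

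\emph{Generalization.} Consider the sets
\[
E_{g,\sigma}=\big\{(x,y):\ y\,g(x)-\tfrac15\norm{\nabla g(x)}_1-\sigma\le0\big\},\qquad(g,\sigma)\in\R^{D+1}.
\]
On any $m$ examples, the $mn$ partial derivatives $\partial_jg(x_i)$ are linear forms in $g$. Once we fix which of them are positive, the $m$ membership conditions are linear in $(g,\sigma)$. By Fact~\ref{fact:vc}(a),
\[
\Pi(m)\le(mn+1)^{D}(m+1)^{D+1}.
\]
By Fact~\ref{fact:vc}(b) and the choice of $m$, with probability at least $1-\eta$ every $E_{g,\sigma}$ that misses the sample has measure at most $\eps$. Apply this to the output $g$, with $\sigma$ the norm $\sdp{\cdot}$ of its quadratic part. Then $\Phi_g>0$ outside a set of measure at most $\eps$, and~\eqref{eq:sound} gives $\err_{1/5,\mathcal D}(\sgn g)\le\eps$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:center}]
Write the range of $q(z)=z^TAz$ on $Q$ as $[t-r,t+r]$, and let $h=g+t$. If $g$ is strictly $1$-robust at $(x,y)$, then by~\eqref{eq:taylor}
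\[
y\,h(x)+y\,\nabla h(x)^Tz+y\,(q(z)-t)>0\qquad\text{for all }z\in Q .
\]
The last term has range $[-r,r]$ for either label $y$.

Choose $z$ so that the last term equals $-r$. Since $q$ is even, we may replace $z$ by $-z$ if needed to make the middle term nonpositive. This gives $r<y\,h(x)$. Next choose $z$ so that the middle term equals $-\norm{\nabla h(x)}_1$. This gives
\[
\norm{\nabla h(x)}_1<y\,h(x)+r<2y\,h(x).
\]
Finally, for all $u,v\in Q$,
\[
u^TAv=q\Big(\frac{u+v}2\Big)-q\Big(\frac{u-v}2\Big)\le2r<2y\,h(x).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:groth}]
Let $u_j,v_k\in\R^{2n}$ attain $\sdp A$, and let $\xi$ be a standard Gaussian vector. Put $U_j=\iprod{u_j,\xi}$ and $V_k=\iprod{v_k,\xi}$, so that $\E[U_jV_k]=\iprod{u_j,v_k}$. Let $\bar a$ denote $a$ clipped to $[-\sqrt3,\sqrt3]$. From $(|a|-2\sqrt3)^2\ge0$ we get $|a-\bar a|\le a^2/(4\sqrt3)$. Hence $\E(U_j-\bar U_j)^2\le\E U_j^4/48\le1/16$, and likewise for $V_k$.

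Multiply the identity
\[
U_jV_k=\bar U_j\bar V_k+(U_j-\bar U_j)V_k+\bar U_j(V_k-\bar V_k)
\]
by $A_{jk}$, sum over $j,k$, and take expectations. The first term contributes at most $3\opn A$. Each of the other two pairs vectors of length at most $1/4$ with vectors of length at most $1$ in the Hilbert space $L^2$, so it contributes at most $\sdp A/4$. Thus $\sdp A\le3\opn A+\sdp A/2$.
\end{proof}

\begin{remark}
\label{rem:constant}
With a constant $K$ in Lemma~\ref{lem:groth}, the proof works for any $\gamma$ with $2/\gamma+2K/\gamma^2\le1$. Krivine's bound $K<1.783$~\cite{krivine} gives $\gamma=3.14$. For degree-$1$ PTFs, the margin $y\,g(x)-\norm b_1$ is exact at radius $1$. The same proof, with neither lemma, then gives $\gamma=1$, which is Corollary~5.4 of~\cite{ADV}.
\end{remark}

\section{Finding Adversarial Examples and Learning from Them}
\label{sec:attack}

This section reproves Theorems~4.3 and~5.2 of~\cite{ADV}. The first proof keeps their relaxation but uses the rounding of~\cite{NRT}. That rounding never loses objective value, so hypercontractivity is not needed.

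\begin{theorem}
\label{thm:attack}
Given a quadratic $g$ and $\delta,\eta>0$, one can find in polynomial time, with probability at least $1-\eta$, a point $\hat z$ with
\begin{equation}
\label{eq:bicriteria}
g(\hat z)\ge\max_{\norm z_\infty\le\delta}g(z)\qquad\text{and}\qquad\norm{\hat z}_\infty\le\gamma\delta,
\end{equation}
where $\gamma=O(\sqrt{\log n})$. Hence, given a degree-$2$ PTF and a point $x$, one can either find a point of the opposite class within distance $\gamma\delta$ of $x$, or certify that there is none within distance $\delta$.
\end{theorem}

\begin{proof}
Take $\delta=1$. Maximize $\tr(AX)+b^T\mu+c$ subject to $X\succeq\mu\mu^T$ and $X_{jj}\le1$ for all $j$. By Schur complements this is an SDP. Its value $M$ is at least $\max_Qg$, because $(\mu,X)=(z,zz^T)$ is feasible for $z\in Q$.

At an optimum, write $X-\mu\mu^T=UU^T$. After multiplying $U$ on the right by an orthogonal matrix, we may assume that $U^TAU$ is diagonal. Then for \emph{every} $s\in\{\pm1\}^n$,
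\[
\tfrac12\big(g(\mu+Us)+g(\mu-Us)\big)=g(\mu)+s^TU^TAUs=g(\mu)+\tr(U^TAU)=M .
\]
So the better of the two points $\mu\pm Us$ has value at least $M$. We have $\norm\mu_\infty\le1$, and the rows of $U$ have length at most $1$. By Hoeffding's inequality and a union bound, a uniform $s$ has $\norm{Us}_\infty\le\sqrt{2\ln(4n)}$ with probability at least $1/2$. It suffices to try $\lceil\log_2(1/\eta)\rceil$ choices of $s$.\footnote{In finite precision we lose an additive $\tau$ in value, in time polynomial in $\log(1/\tau)$. This loss can be removed. If $A\preceq0$, the problem is a convex quadratic program, which is solvable exactly in polynomial time~\cite{KTK}. Otherwise, symmetric Gaussian elimination gives a rational $v\in Q$ with $v^TAv>0$. Take $\tau=v^TAv$ and replace $\hat z$ by the better of $\hat z\pm v$, which gains at least $\tau$.}

For the last statement, let the PTF be $\sgn(f)$, and take $g(z)=-\sgn(f(x))\,f(x+z)$. If any perturbation of size at most $\delta$ changes the class, then so does $\hat z$.
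\end{proof}

Following~\cite{ADV}, call a class $\{\sgn(g):g\in V\}$ \emph{$\gamma$-factor admissible} if two conditions hold. First, $V$ is a linear space of polynomials of fixed degree that contains the constants and is closed under translations. Second, \eqref{eq:bicriteria} can be solved in randomized polynomial time for $g\in V$.

The proof in~\cite{ADV} assumes a polynomial bound on the number of ellipsoid iterations. We make the underlying precision parameter explicit, as is done in~\cite{MGDS}. Assume that the unit ball of $V$ contains a Euclidean ball $G$ of radius $2^{-\beta}$ whose members are all strictly $\delta$-robust on the examples drawn. Polynomial bounds may then depend on the integer $\beta$. Theorem~\ref{thm:main} needed no such assumption.

\begin{theorem}
\label{thm:reduction}
With this convention, every $\gamma$-factor admissible class is $\gamma$-approximately robustly learnable.
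\end{theorem}

\begin{proof}
Let $k=\dim V$, $T=2k(k+1)\beta+1$ and $m=\lceil\eps^{-1}\ln(2T/\eta)\rceil$. Run the ellipsoid method, starting from the unit ball of $V$. In each round, let $g$ be the center and draw $m$ fresh examples. For each example $(x,y)$, solve~\eqref{eq:bicriteria} for $z\mapsto-y\,g(x+z)$ at radius $\delta/\gamma$, with failure probability $\eta/(2mT)$.

If some answer has $y\,g(x+\hat z)\le0$, cut with the halfspace $\{h:y\,h(x+\hat z)\ge y\,g(x+\hat z)\}$. This halfspace contains $G$, since $\norm{\hat z}_\infty\le\delta$. Otherwise $\sgn(g)$ is $(\delta/\gamma)$-robust on all $m$ examples, and we output it.

With probability at least $1-\eta/2$, no call in the first $T$ rounds fails. Each cut multiplies the volume by at most $e^{-1/(2(k+1))}$, so in that case we stop within $T$ rounds. Each center is independent of the examples of its round. So the probability that some center with $(\delta/\gamma)$-robust error above $\eps$ is robust on all its examples is at most $T(1-\eps)^m\le\eta/2$.
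\end{proof}

\begin{remark}
The sample size can be made independent of $\beta$ by reusing one sample in every round. The output then has zero empirical robust error. Goldberg and Jerrum~\cite{GJ} show that a family of sets has polynomial VC dimension if it is defined by an existential formula over the reals of polynomial size and degree. The sets $\{(x,y):\exists z,\ \norm z_\infty\le\delta/\gamma,\ \sgn g(x+z)\ne y\}$ form such a family, so polynomially many samples suffice.
\end{remark}

\section{Computational Intractability of Small Constant Factors}
\label{sec:hard}

The lower bounds of~\cite{ADV} concern the following \emph{$\gamma$-gap problem}. Given a labeled sample, distinguish between these cases:
\begin{itemize}
\item \textsc{Yes}: some degree-$2$ PTF is $\delta$-robust on the whole sample.
\item \textsc{No}: no degree-$2$ PTF is $(\delta/\gamma)$-robust on the whole sample.
\end{itemize}
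Their Theorem~6.3 asserts that this problem is intractable for $\gamma$ up to the square root of the inapproximability factor of quadratic programming, which is a power of $\log n$. Their Theorem~6.1 is the version for distributions. Both conclusions fail.

\begin{corollary}
The $5$-gap problem is solvable in deterministic polynomial time. Moreover, polynomial time and samples suffice to distinguish, with high probability, a distribution on which some degree-$2$ PTF has $\delta$-robust error $0$ from one on which every degree-$2$ PTF has $(\delta/5)$-robust error above $\eps$.
\end{corollary}

\begin{proof}
Answer \textsc{Yes} exactly when the algorithm of Figure~\ref{fig:alg} outputs a classifier. It does so in the \textsc{Yes} case. By~\eqref{eq:sound}, any output is $(\delta/5)$-robust on the sample. For distributions, note that the generalization step of Theorem~\ref{thm:main} did not use realizability.
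\end{proof}

\begin{remark}[The error in~\cite{ADV}]
Their Claim~6.6 assumes that $\max_{x\in\{\pm1\}^n}x^TAx<s$ and $\delta=1/s$. It concludes that $x^TAx-z$, where $z$ is an extra coordinate, is $\delta$-robust at both $((\mathbf 0,2\delta),-1)$ and $((\mathbf 0,-2\delta),+1)$. The second point requires a bound on the \emph{minimum} of $x^TAx$, which is not available.

For a counterexample, let $J$ be the all-ones matrix, $A=11(I-J)$ and $s=22n$. The maximum is at most $11n<s$. Yet the value of the polynomial at $(\delta\mathbf 1,-2\delta)$ is $\delta(5-n)/2$, which is negative for $n\ge6$.

Their Theorem~6.7, on constant error at $\gamma=1$, uses a different reduction. We neither contradict nor reprove it. Their evidence that \emph{attacks} must lose a growing factor is also unaffected, since an attacker cannot move the threshold.
\end{remark}

A constant gap is still hard. As in~\cite{ADV}, we add examples that force the coefficients of the classifier. Here a symmetry of the sample removes all the unwanted monomials at once.

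\begin{theorem}
\label{thm:hard}
Fix a rational $\delta>0$ and $1\le\gamma<\sqrt{\pi/2}$. Unless $\mathrm P=\mathrm{NP}$, the $\gamma$-gap problem has no deterministic polynomial time algorithm, even for samples of size $O(n^2)$.
\end{theorem}

\begin{proof}
Take $\delta=1$, and fix $\kappa$ with $\gamma^2<\kappa<\pi/2$. Given an integer $n\times n$ matrix $A$ and an integer $s\ge1$, it is NP-hard to distinguish $\opn A\le s$ from $\opn A\ge\kappa s$. This is the matrix form of a theorem of Bri\"et, Regev and Saket~\cite[Theorem~1.3]{BRS}. Scale $A$ and $s$ so that $\kappa s-1\ge\gamma^2(s+2)$.

Put $\Lambda=\sum_{j,k}|A_{jk}|$, $R=n^2(3\Lambda+2)$ and $H=(2R+1)\Lambda+2$. Then $H/R^2\le1/n^2$. The sample consists of points $(u,v,w)\in\R^n\times\R^n\times\R$. For each $y=\pm1$, give the label $y$ to
\[
\big(0,0,y(s+2)\big)\qquad\text{and}\qquad\big(u,v,u^TAv+yH\big)\quad\text{for all }u,v\in\{\pm Re_1,\dots,\pm Re_n\}.
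\]

\noindent\textbf{\textsc{Yes} case.} Suppose that $\opn A\le s$, and let $p=w-u^TAv$. At points of the first kind, $yp=s+2$, and a perturbation of size at most $1$ changes $p$ by at most $s+1$. At points of the second kind, $yp=H$, and the change is at most $1+(2R+1)\Lambda<H$. So $\sgn(p)$ is $1$-robust on the sample.

\smallskip
\noindent\textbf{\textsc{No} case.} Suppose that $\opn A\ge\kappa s$, and that a quadratic $g$ is strictly $(1/\gamma)$-robust on the sample. The isometries $(u,v,w)\mapsto(-u,v,-w)$ and $(u,v,w)\mapsto(u,-v,-w)$ permute the sample points and reverse their labels. For either isometry $\phi$, the polynomial $(g-g\circ\phi)/2$ is therefore strictly $(1/\gamma)$-robust as well.

Make this replacement for both isometries in turn. Only the monomials that are odd under both survive, so now $g=\lambda w-u^TBv$. The point $(0,0,s+2)$ forces $\lambda>0$, and we scale to $\lambda=1$. The two points with $u=Re_j$ and $v=Re_k$ give $|A_{jk}-B_{jk}|<H/R^2\le1/n^2$. Hence $\opn B\ge\kappa s-1$. Robustness at $(0,0,s+2)$ now gives
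\[
s+2>\opn B/\gamma^2\ge(\kappa s-1)/\gamma^2\ge s+2,
\]
a contradiction.
\end{proof}

Like the bounds claimed in~\cite{ADV}, Theorem~\ref{thm:hard} restricts learners that, on every sample, either return a robust classifier or report failure. The learner of Figure~\ref{fig:alg} is of this kind.

\section{Future Directions}
\label{sec:future}

For such learners, and assuming $\mathrm P\ne\mathrm{NP}$, the best factor achievable in deterministic polynomial time lies between $\sqrt{\pi/2}$ and $3.14$. Its exact value is open. Theorem~\ref{thm:hard} does not apply to learners that meet Definition~\ref{def:learn} without certifying their output, and we do not know whether they can do better. It is also natural to ask whether, in degree $3$ and higher, adjusting the lower-order terms again makes learning easier than attacking.

\begin{thebibliography}{99}

\bibitem{AN} N.~Alon and A.~Naor. Approximating the cut-norm via Grothendieck's inequality. \emph{SIAM J. Comput.} 35 (2006), 787--803.

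\bibitem{angluin} D.~Angluin. Queries and concept learning. \emph{Machine Learning} 2 (1988), 319--342.

\bibitem{ABHKS} S.~Arora, E.~Berger, E.~Hazan, G.~Kindler and M.~Safra. On non-approximability for quadratic programs. \emph{FOCS}, 2005.

\bibitem{ACCV} P.~Awasthi, V.~Chatziafratis, X.~Chen and A.~Vijayaraghavan. Adversarially robust low dimensional representations. arXiv:1911.13268.

\bibitem{ADV} P.~Awasthi, A.~Dutta and A.~Vijayaraghavan. On robustness to adversarial examples and polynomial optimization. \emph{NeurIPS}, 2019. arXiv:1911.04681.

\bibitem{blei} R.~C. Blei. An elementary proof of the Grothendieck inequality. \emph{Proc. Amer. Math. Soc.} 100 (1987), 58--60.

\bibitem{BEHW} A.~Blumer, A.~Ehrenfeucht, D.~Haussler and M.~Warmuth. Learnability and the Vapnik--Chervonenkis dimension. \emph{J. ACM} 36 (1989), 929--965.

\bibitem{BRS} J.~Bri\"et, O.~Regev and R.~Saket. Tight hardness of the non-commutative Grothendieck problem. \emph{FOCS}, 2015. arXiv:1412.4413.

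\bibitem{CW} M.~Charikar and A.~Wirth. Maximizing quadratic programs: extending Grothendieck's inequality. \emph{FOCS}, 2004.

\bibitem{DJT} J.~Diestel, H.~Jarchow and A.~Tonge. \emph{Absolutely Summing Operators}. Cambridge University Press, 1995.

\bibitem{GJ} P.~Goldberg and M.~Jerrum. Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers. \emph{Machine Learning} 18 (1995), 131--148.

\bibitem{GLS} M.~Gr\"otschel, L.~Lov\'asz and A.~Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.

\bibitem{KTK} M.~Kozlov, S.~Tarasov and L.~Khachiyan. The polynomial solvability of convex quadratic programming. \emph{USSR Comput. Math. Math. Phys.} 20 (1980), 223--228.

\bibitem{krivine} J.-L. Krivine. Constantes de Grothendieck et fonctions de type positif sur les sph\`eres. \emph{Adv. Math.} 31 (1979), 16--30.

\bibitem{LMV} J.~Lange, C.~Marcussen and A.~Vasilyan. Geometrically constrained learning I: agnostically learning adversarially robust classifiers. arXiv:2611.27852.

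\bibitem{madry} A.~Madry, A.~Makelov, L.~Schmidt, D.~Tsipras and A.~Vladu. Towards deep learning models resistant to adversarial attacks. \emph{ICLR}, 2018.

\bibitem{MGDS} O.~Montasser, S.~Goel, I.~Diakonikolas and N.~Srebro. Efficiently learning adversarially robust halfspaces with noise. \emph{ICML}, 2020. arXiv:2005.07652.

\bibitem{MHS} O.~Montasser, S.~Hanneke and N.~Srebro. Reducing adversarially robust learning to non-robust PAC learning. \emph{NeurIPS}, 2020. arXiv:2010.12039.

\bibitem{NRT} A.~Nemirovski, C.~Roos and T.~Terlaky. On maximization of quadratic form over intersection of ellipsoids with common center. \emph{Math. Program.} 86 (1999), 463--473.

\bibitem{nesterov} Yu.~Nesterov. Semidefinite relaxation and nonconvex quadratic optimization. \emph{Optim. Methods Softw.} 9 (1998), 141--160.

\bibitem{RSL} A.~Raghunathan, J.~Steinhardt and P.~Liang. Certified defenses against adversarial examples. \emph{ICLR}, 2018.

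\bibitem{szegedy} C.~Szegedy, W.~Zaremba, I.~Sutskever, J.~Bruna, D.~Erhan, I.~Goodfellow and R.~Fergus. Intriguing properties of neural networks. \emph{ICLR}, 2014.

\bibitem{WK} E.~Wong and J.~Z. Kolter. Provable defenses against adversarial examples via the convex outer adversarial polytope. \emph{ICML}, 2018.

\bibitem{YRB} D.~Yin, K.~Ramchandran and P.~Bartlett. Rademacher complexity for adversarially robust generalization. \emph{ICML}, 2019. arXiv:1810.11914.

\end{thebibliography}

\end{document}
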